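\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{\LARGE Existence of Optimal Semistabilizers for Network Systems\\ with Singular Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

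\begin{abstract}
In this paper, we study the semistable $\mathcal{H}_{2}$ control problem of Hui and Liu, in which a fully actuated linear network driven by white noise is to be semistabilized by a static gain having the sparsity pattern of a given digraph. The standard existence argument for such structured problems needs a nonsingular noise covariance, and then every closed loop of finite cost is asymptotically stable. We determine all combinations of a digraph, a nonzero noise matrix, and an initial covariance for which an optimal semistabilizer exists for every square plant matrix and all positive-definite weights. The answer consists of two alternative rank conditions. The first alone is necessary and sufficient, in the same sense, for the existence of an optimal asymptotically stabilizing gain. Under either condition, the design reduces to a Lyapunov-constrained optimization problem whose minimum is attained. Finally, for plants that share the topology of the controller, we give exact existence criteria in two cases: Laplacian noise on a strongly connected digraph, and all topology-preserving noise matrices on an undirected graph.
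\end{abstract}

\section{Introduction}

The theory of Linear-Quadratic Semistabilizers (LQS) was proposed by Hui and Liu \cite{HL} for network systems $\dot{x}=Ax+u+Dw$ with white noise $w$ and a random initial state. The feedback $u=Kx$ has to respect a graph, and the closed loop only has to be semistable, so that its limiting mean may depend on the initial state. Hui and Liu express the design as an optimization problem constrained by a Lyapunov equation. Their concluding result \cite[Theorem VI.1]{HL} asserts that the cost has a minimizer among the gains for which $(A+K,D)$ is semicontrollable. The gain bound in its proof \cite[Lemma VI.6]{HL} divides by the smallest singular values of $DD\T$ and of the control weight. But if $DD\T>0$, then every closed loop of finite cost is asymptotically stable. If $DD\T$ is singular, then the assertion can fail (Example~\ref{ex_counter}). Thus existence was left unsettled in exactly the case where semistability matters.

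Three examples show what is at stake. The first is the noisy consensus protocol $\dot{x}=-L(x+w)$ considered in \cite{HL}. Its noise matrix is a Laplacian, so one weighted sum of the states receives no noise, and it may be cheapest to leave this sum uncontrolled. The second is a network of compartments in which the noise conserves the mass of each of two clusters. Here two modes can reach the imaginary axis at finite cost, and they need not be semistable. The third is a network containing a noise-free node. This node can copy the state of one neighbor at a tiny amplitude, and another neighbor can recover that state with a large gain. The cost may then keep decreasing as the gain tends to infinity.

For structured static feedback, the standard existence theorem assumes positive-definite weights and a positive-definite excitation covariance, and rests on compactness of the sublevel sets of the cost; see Toivonen \cite{Toivonen}, the survey \cite{MT}, and Fatkhullin and Polyak \cite[Lemma 3.8 and Corollary 3.10]{FP}. Without a sparsity constraint, existence is well understood \cite{SSC}. Two recent papers treat singular excitation for unstructured gains. Sharifi Kolarijani \textit{et al.} \cite{SK} prove in discrete time that stationary gains are optimal, while K.~Liu \cite{KLiu} shows that gradient flows can reach the stability boundary at bounded cost. Lyapunov equations for a given semistable system are analyzed in \cite{CS}, and convex designs for undirected consensus networks, whose marginal mode is fixed in advance, are given in \cite{HJ}. We know of no earlier necessary and sufficient existence condition for sparse gains under singular noise.

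In the first part of this paper, we introduce the notions of a hub and a monitor and use them to state two rank conditions on the graph, the noise matrix, and the initial covariance. Under either condition, we prove that for every $A$ and all positive-definite weights the cost attains its minimum over \textit{all} semistabilizing gains with the given pattern (Theorem~\ref{thm_exist}). No semicontrollability constraint is imposed, and the sublevel sets of the cost need not be compact.

In the second part, we prove the converse, which is our main result (Theorem~\ref{thm_main}). If $D\neq0$ and both conditions fail, then there are a plant matrix and positive-definite weights for which no optimal gain exists. This plant matrix need not have the pattern of the graph. When it is required to have that pattern, as in \cite{HL}, the conditions remain sufficient, and we obtain exact criteria for Laplacian noise on strongly connected digraphs and for the class of all topology-preserving noise matrices on an undirected graph (Corollaries~\ref{cor_consensus} and~\ref{cor_graph}).

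\section{Problem Formulation}

Let $\cG$ be a digraph on the nodes $1,\ldots,n$, and let $N_{i}$ be the set of nodes whose values are available to node $i$. We assume that $i\in N_{i}$. The gains compatible with $\cG$ form the subspace
\[
\cL=\{K\in\R^{n\times n}:K_{ij}=0\ \text{whenever}\ j\notin N_{i}\},
\]
which contains all diagonal matrices. For an undirected graph this is the class of gains used in \cite{HL}. Consider
\begin{equation}
\dot{x}(t)=Ax(t)+u(t)+Dw(t),\qquad u(t)=Kx(t),\qquad K\in\cL,
\end{equation}
where $A\in\R^{n\times n}$, $D\in\R^{n\times m}$, and $w$ is standard Gaussian white noise. In \cite{HL} the matrices $A$ and $D$ also lie in $\cL$. We require this only where we say so. Throughout, we write
\[
F=A+K,\qquad W=DD\T,\qquad \tilde{R}=R_{1}+K\T R_{2}K,
\]
where $R_{1}$ and $R_{2}$ are the state and control weights.

\begin{assumption}\label{A1}
The state $x(0)$ is independent of $w$ and has covariance $V\geq0$. The weights $R_{1}$ and $R_{2}$ are symmetric and positive definite.
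\end{assumption}

This assumption is in force throughout. Some condition on $R_{2}$ is unavoidable: if $n=1$, $D\neq0$, and $R_{2}=0$, then the cost below is positive and has infimum zero.

The matrix $F$ is \textit{semistable} if $F_{\infty}=\lim_{t\to\infty}e^{Ft}$ exists. Equivalently, every eigenvalue of $F$ either has negative real part or is zero and semisimple. Let $\cS$ be the set of $K\in\cL$ for which $F$ is semistable, and call $K\in\cL$ \textit{stabilizing} if $F$ is Hurwitz. For $K\in\cS$, the LQS cost is
\begin{equation}
J(K)=\lim_{t\to\infty}\frac{1}{t}\,\mathbb{E}\int_{0}^{t}(x(s)-x_{\infty})\T\tilde{R}\,(x(s)-x_{\infty})\,{\rm d}s,\qquad x_{\infty}=\lim_{t\to\infty}\mathbb{E}[x(t)].
\end{equation}
The number $J_{*}=\inf_{K\in\cS}J(K)$ is finite, since $-\gamma I$ is stabilizing for large $\gamma$. A gain $K\in\cS$ is \textit{optimal} if $J(K)=J_{*}$.

\begin{definition}
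The triple $(\cG,D,V)$ is \textit{solvable} if an optimal gain exists for every $A\in\R^{n\times n}$ and all $R_{1},R_{2}>0$.
\end{definition}

\section{Mathematical Preliminaries}

We write $\cR(M)$, $\mathcal{N}(M)$, and $M^{+}$ for the range, null space, and Moore--Penrose inverse of $M$, $e_{i}$ for the coordinate vectors, and $|\cdot|$ for the Euclidean or Frobenius norm. For $X\geq0$, put $\|M\|_{X}^{2}=\tr MXM\T$. Let $\cX_{F}$ be the smallest $F$-invariant subspace containing $\cR(D)$. Recall that the Gramian
\[
X_{F}=\int_{0}^{\infty}e^{Ft}We^{F\T t}\,{\rm d}t
\]
exists if and only if the restriction of $F$ to $\cX_{F}$ is Hurwitz. In that case $\cR(X_{F})=\cX_{F}$, and $X_{F}$ solves
\begin{equation}\label{LE}
FX+XF\T+W=0.
\end{equation}
If $(F-G)X_{F}=0$, then $F$ and $G$ agree on $\cX_{F}$, and hence $\cX_{G}=\cX_{F}$ and $X_{G}=X_{F}$.

For $K\in\cL$, set $J_{0}(K)=\tr X_{F}\tilde{R}$ if $X_{F}$ exists, and $J_{0}(K)=\infty$ otherwise. The covariance of $x(t)$ is $e^{Ft}Ve^{F\T t}+\int_{0}^{t}e^{Fs}We^{F\T s}{\rm d}s$. Therefore, as in \cite[Section III]{HL},
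\begin{equation}\label{Jsplit}
J(K)=J_{0}(K)+\tr F_{\infty}VF_{\infty}\T\tilde{R},\qquad K\in\cS.
\end{equation}
We first collect some standard consequences of (\ref{LE}).

\begin{lemma}\label{lem_lyap}
Let $X\geq0$ satisfy (\ref{LE}). Then the following statements hold.
\begin{itemize}
\item[$i$)] $X_{F}$ exists and $X_{F}\leq X$.
\item[$ii$)] $\cR(X)$ is $F$-invariant and contains $\cR(D)$, and $2\tr(F|_{\cR(X)})=-\tr D\T X^{+}D$.
\item[$iii$)] $|D\T v|^{2}\leq2\|F\|_{X}\,|v|\,|X^{1/2}v|$ for all $v\in\R^{n}$.
\item[$iv$)] $\tr X(F\T P+PF)=-\tr PW$ for all symmetric $P$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Part $i$) follows from $X=e^{Ft}Xe^{F\T t}+\int_{0}^{t}e^{Fs}We^{F\T s}{\rm d}s$. The identity $|D\T v|^{2}=-2v\T FXv$ gives $iii$). If $Xv=0$, then $D\T v=0$ by $iii$), and so $XF\T v=0$ by (\ref{LE}). This proves the first two claims in $ii$). Multiplying (\ref{LE}) by $X^{+}$ or by $P$ and taking traces proves the remaining claims.
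\end{IEEEproof}

The next result shows that $V$ affects the attainment of the infimum but not its value.

\begin{lemma}\label{lem_shift}
If $K\in\cL$ and the spectrum of $F$ lies in the closed left half plane, then $J_{*}\leq J_{0}(K)$. Moreover, $J_{*}$ is the infimum of $J_{0}$ over the stabilizing gains, and $K\in\cS$ is optimal if and only if $J_{0}(K)=J_{*}$ and $F_{\infty}V=0$.
\end{lemma}

\begin{IEEEproof}
We may assume that $J_{0}(K)<\infty$. For $\eps>0$ the gain $K-\eps I$ is stabilizing, and $X_{F-\eps I}\to X_{F}$ as $\eps\to0$ by dominated convergence. Hence $J(K-\eps I)=J_{0}(K-\eps I)\to J_{0}(K)$. All the claims now follow from (\ref{Jsplit}) and $\tilde{R}>0$.
\end{IEEEproof}

Later we will choose a closed loop first and the weights afterwards, as in inverse optimal control \cite{Kalman}. For this we use the following form of completion of squares.

\begin{lemma}\label{lem_square}
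Let $G,\Delta\in\R^{n\times n}$ and $z\in\R^{n}$, and let $R_{2}>0$ be such that $P=R_{2}\Delta$ is symmetric. Put
\[
A=G+\Delta,\qquad R_{1}=\sigma zz\T-G\T P-PG-P\Delta,\qquad\sigma\geq0.
\]
If $x\T P(2G+\Delta)x<0$ for all nonzero $x\in z^{\perp}$, then $R_{1}>0$ for large $\sigma$. Whenever $R_{1}>0$ and $X_{F}$ exists,
\begin{equation}\label{square}
J_{0}(K)=\tr PW+\|R_{2}^{1/2}(F-G)\|_{X_{F}}^{2}+\sigma z\T X_{F}z.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim follows by taking a Schur complement. Since $F-G=K+\Delta$, expansion gives $\tilde{R}+F\T P+PF=(F-G)\T R_{2}(F-G)+\sigma zz\T$. Now apply $iv$) of Lemma~\ref{lem_lyap}.
\end{IEEEproof}

We also need a trace version of the classical lower bound on the power needed for stabilization; compare \cite{BMF}.

\begin{lemma}\label{lem_power}
If $F$ is semistable and $X_{F}$ exists, then $\|C\|_{X_{F}}^{2}\geq2\tr(F-DC)$ for every $C\in\R^{m\times n}$.
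\end{lemma}

\begin{IEEEproof}
Let $X=X_{F}$. No eigenvalue of $F$ has positive real part, so $ii$) of Lemma~\ref{lem_lyap} gives $\tr D\T X^{+}D\leq-2\tr F$. Since $XX^{+}D=D$, it follows that $0\leq\|C+D\T X^{+}\|_{X}^{2}\leq\|C\|_{X}^{2}+2\tr CD-2\tr F$.
\end{IEEEproof}

In \cite{HL}, the pair $(F,D)$ is called \textit{semicontrollable} if $\cX_{F}=\cR(F)$. The following example explains why we do not restrict the minimization to such pairs.

\begin{example}\label{ex_counter}
Let $\cG$ be the complete graph on two nodes, $A=0$, $R_{1}=R_{2}=V=I$, and $D=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Lemma~\ref{lem_square} with $G=-I$, $\Delta=I$, and $\sigma=0$ gives $J_{0}(K)=4+\|K+I\|_{X_{F}}^{2}$. Thus $K=-I$ is optimal. The gains $-{\rm diag}(1,1+\eps)$, $\eps>0$, are stabilizing and semicontrollable, and their costs tend to $4$ as $\eps\to0$. So a minimizer among the semicontrollable gains in $\cS$ would be optimal. By Lemma~\ref{lem_shift} it would be stabilizing, and semicontrollability would give $X_{F}>0$. This forces $K=-I$, for which $X_{F}$ is singular. Hence no such minimizer exists, although the hypotheses of \cite[Theorem VI.1]{HL} hold. \hfill$\blacktriangle$
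\end{example}

\section{Hubs and Monitors}

Let $\cZ=\mathcal{N}(D\T)$. For $z\in\cZ$, the quantity $z\T x$ receives no noise directly. Existence turns on which nodes can measure such a quantity.

\begin{definition}
Node $i$ is a \textit{hub} if $N_{i}=\{1,\ldots,n\}$. Node $i$ \textit{monitors} a nonzero $z\in\cZ$ if $z$ is supported on $N_{i}$, and $\cM(z)$ denotes the set of these nodes. A \textit{monitor} is a node that monitors some nonzero vector of $\cZ$.
\end{definition}

Note that $\cM(z)$ contains every hub. Our two conditions are as follows.
\begin{itemize}
\item[] (C1)\ \ Every monitor is a hub, and no nonzero vector of $\cZ$ vanishes at all hubs.
\item[] (C2)\ \ There are no monitors, ${\rm rank}\,D=n-1$, and $\cR(V)\subseteq\cR(D)$.
\end{itemize}

\begin{remark}\label{rmk_rank}
Node $i$ fails to be a monitor exactly when the rows of $D$ indexed by $N_{i}$ are linearly independent. The second half of (C1) says that the rows of $D$ indexed by the non-hubs are linearly independent. Thus both conditions are rank tests. Condition (C1) includes the two classical cases, namely $DD\T>0$ and the complete graph. If there is no hub, then it reduces to $DD\T>0$. \hfill$\blacklozenge$
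\end{remark}

\begin{example}
If $D$ is diagonal, then (C1) holds if and only if the noise-free nodes are measured only by hubs, and (C2) never holds. If $\cG$ is an undirected ring with $n\geq4$ and $D$ is its Laplacian, then (C1) fails, and (C2) holds if and only if $\sum_{i}x_{i}(0)$ is deterministic. \hfill$\blacktriangle$
\end{example}

The next three lemmas take the place of coercivity. The first shows that only monitors can use large gains at bounded cost.

\begin{lemma}\label{lem_row}
There is a constant $\kappa$, depending only on $\cG$ and $D$, with the following property. If $X\geq0$ satisfies (\ref{LE}), $L\in\cL$, and $i$ is not a monitor, then $|L\T e_{i}|\leq\kappa\|F\|_{X}\|L\|_{X}$.
\end{lemma}

\begin{IEEEproof}
By Remark~\ref{rmk_rank}, there is $a>0$ such that $|D\T v|^{2}\geq a|v|^{2}$ whenever $v$ is supported on $N_{i}$ and $i$ is not a monitor. Apply $iii$) of Lemma~\ref{lem_lyap} to $v=L\T e_{i}$, and use $|X^{1/2}v|\leq\|L\|_{X}$.
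\end{IEEEproof}

\begin{lemma}\label{lem_hub}
Assume that (C1) holds. If $K\in\cL$ and $J_{0}(K)<\infty$, then a change in the hub rows turns $K$ into a stabilizing gain $K'$ with $J(K')=J_{0}(K)$.
\end{lemma}

\begin{IEEEproof}
If $\cX_{F}=\R^{n}$, take $K'=K$. Otherwise, let the columns of $Z$ be a basis of $\cX_{F}^{\perp}\subseteq\cZ$. By invariance, $Z\T F=F_{2}Z\T$ for some $F_{2}$. The hub rows of $Z$ form a matrix of full column rank, so there is a matrix $B$, zero outside the hub rows, with $Z\T B=I$. Put
\begin{equation}\label{repair}
K'=K-B(F_{2}+I)Z\T\in\cL.
\end{equation}
Then $K'=K$ on $\cX_{F}$ and $Z\T(A+K')=-Z\T$. Hence $A+K'$ is Hurwitz, its Gramian is $X_{F}$, and $J(K')=J_{0}(K)$.
\end{IEEEproof}

For noise of corank one, semistability can be tested by one scalar inequality. The dimension count behind the equivalence of $i$) and $ii$) below also appears in the proof of \cite[Lemma 4.4]{KLiu}.

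\begin{lemma}\label{lem_corank}
Let ${\rm rank}\,D=n-1$, and let $X\geq0$ satisfy (\ref{LE}). Then the following are equivalent:
\begin{itemize}
\item[$i$)] $F$ is semistable.
\item[$ii$)] The spectrum of $F$ lies in the closed left half plane.
\item[$iii$)] $\tr D\T X^{+}D+2\tr F\leq0$.
\end{itemize}
If they hold and $\cR(V)\subseteq\cR(D)$, then $F_{\infty}V=0$.
\end{lemma}

\begin{IEEEproof}
The restriction of $F$ to $\cX_{F}\supseteq\cR(D)$ is Hurwitz. There is at most one further eigenvalue, and it is real. This proves $i)\Leftrightarrow ii)$. If $X>0$, then (\ref{LE}) implies $ii$), and $iii$) holds with equality by Lemma~\ref{lem_lyap}. If $X$ is singular, then $\cR(X)=\cR(D)=\cX_{F}$, and by the same lemma the left side of $iii$) is twice the further eigenvalue. The last claim follows from $e^{Ft}D\to0$.
\end{IEEEproof}

\section{Semistable $\mathcal{H}_{2}$ Optimal Design with Singular Noise}

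We can now prove that each of the two conditions guarantees an optimal design.

\begin{theorem}\label{thm_exist}
Let $A\in\R^{n\times n}$ and $R_{1},R_{2}>0$. If (C1) or (C2) holds, then $J$ attains its minimum over $\cS$. Under (C1), the minimum is attained by a stabilizing gain.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem_shift}, there are stabilizing gains $K_{k}$ with $J_{0}(K_{k})\to J_{*}$. Let $X_{k}$ be their Gramians. Since $R_{1},R_{2}>0$, we may pass to a subsequence along which
\[
X_{k}^{1/2}\to H,\qquad K_{k}X_{k}^{1/2}\to Y.
\]
In particular, $\|A+K_{k}\|_{X_{k}}$ is bounded. By Lemma~\ref{lem_row}, we may also assume that row $i$ of $K_{k}$ converges whenever $i$ is not a monitor. Let row $i$ of $K$ be this limit if $i$ is not a monitor, and let it be $e_{i}\T YH^{+}$ otherwise. Every monitor is a hub, so $K\in\cL$.

If $i$ is not a monitor, then $e_{i}\T Y=e_{i}\T KH$. Hence $KH=YH^{+}H$ holds in every row. With $X=H^{2}$ we obtain
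\[
KX=YH=\lim_{k\to\infty}K_{k}X_{k},\qquad KXK\T=YH^{+}HY\T\leq YY\T.
\]
Thus $X$ satisfies (\ref{LE}) for $F=A+K$, and $i$) of Lemma~\ref{lem_lyap} gives
\[
J_{0}(K)\leq\tr XR_{1}+\tr Y\T R_{2}Y=J_{*}.
\]
Under (C1), Lemma~\ref{lem_hub} yields a stabilizing gain of cost at most $J_{*}$. Under (C2) there are no monitors, so $K_{k}\to K$ and the spectrum of $F$ lies in the closed left half plane. By Lemma~\ref{lem_corank}, $K\in\cS$ and $J(K)=J_{0}(K)\leq J_{*}$.
\end{IEEEproof}

The optimization problems in \cite[Corollary V.1]{HL} require a positive-definite solution of (\ref{LE}) together with semistabilizability or semicontrollability. The next formulation replaces these requirements by a single trace inequality and is exact over all of $\cS$.

\begin{corollary}
Assume that (C1) or (C2) holds. Then the minimum in
\begin{equation}\label{program}
\min_{K\in\cL,\;X\geq0}\Big\{\tr X\tilde{R}:\ FX+XF\T+W=0,\ \ \tr D\T X^{+}D+2\tr F\leq0\Big\}
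\end{equation}
is attained and equals $J_{*}$. For every minimizing pair $(K,X)$, the gain $K$ is optimal under (C2), and the corrected gain $K'$ of Lemma~\ref{lem_hub} is optimal under (C1).
\end{corollary}

\begin{IEEEproof}
If $K$ is an optimal gain, then $(K,X_{F})$ is feasible by $ii$) of Lemma~\ref{lem_lyap} and has value $J_{*}$. Conversely, every feasible pair satisfies $J_{0}(K)\leq\tr X\tilde{R}$. By Lemma~\ref{lem_corank} or Lemma~\ref{lem_hub}, the gain $K$ or $K'$, respectively, lies in $\cS$ and has cost $J_{0}(K)$.
\end{IEEEproof}

\section{Optimality Analysis}

In this section we show that (C1) and (C2) exhaust the solvable triples with $D\neq0$. The proof uses four constructions.

\subsection{Obstructions to Existence}

The first construction uses a large gain to pass information at vanishing cost. This effect is known in decentralized stochastic control \cite{Bismut,SA}.

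\begin{lemma}\label{lem_I}
Let $D\neq0$. Suppose that a nonzero $z\in\cZ$ is monitored by a node that is not a hub, and that $z$ does not vanish identically on $\cM(z)$. Then $(\cG,D,V)$ is not solvable.
\end{lemma}

\begin{IEEEproof}
Choose $i,j\in\cM(z)$, possibly equal, such that $i$ is not a hub and $z_{j}\neq0$. Choose $b$ supported on $\{i,j\}$ with $z\T b=1$ and $b_{i}\neq0$. Fix $l\notin N_{i}$, and note that $z_{l}=b_{l}=0$. Choose $G_{0}$ with $z\T G_{0}=0$ and $\cX_{G_{0}}=z^{\perp}$. For instance, let $G_{0}$ annihilate $z$ and shift a basis of $z^{\perp}$ that starts with a nonzero column of $D$. Put
\[
G=G_{0}-\gamma I,\qquad\Delta=I+(b+e_{l})e_{l}\T.
\]
Since $(b+e_{l})e_{l}\T$ is idempotent, $\Delta=T^{-1}\Delta_{0}T$ with $\Delta_{0}$ diagonal and positive definite. For $R_{2}=T\T T$, the matrix $P=R_{2}\Delta$ is symmetric and positive definite. Define $A$ and $R_{1}$ by Lemma~\ref{lem_square} with $\sigma=0$. Take $\gamma>0$ so large that $R_{1}>0$, $G$ is Hurwitz, and $|e_{l}\T(sI-G)^{-1}b|\leq1/2$ for ${\rm Re}\,s\geq0$.

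For $g>0$, the gain $K_{g}=-I-e_{l}e_{l}\T-gbz\T$ lies in $\cL$ and gives $F_{g}=G+b(e_{l}-gz)\T$. Set
\[
\phi_{g}(s)=1-e_{l}\T(sI-G)^{-1}b+\frac{g}{s+\gamma}.
\]
Using $z\T G=-\gamma z\T$ and $z\T D=0$, we obtain $\det(sI-F_{g})=\phi_{g}(s)\det(sI-G)$ and
\[
(F_{g}-G)(sI-F_{g})^{-1}D=\phi_{g}(s)^{-1}\,be_{l}\T(sI-G)^{-1}D.
\]
On the closed right half plane, ${\rm Re}\,\phi_{g}\geq1/2$, and $|\phi_{g}|\to\infty$ pointwise as $g\to\infty$. Hence $F_{g}$ is Hurwitz, and $\|F_{g}-G\|_{X_{F_{g}}}\to0$ by Parseval's identity and dominated convergence. By (\ref{square}), $J_{*}=\tr PW$.

An optimal $K$ would therefore satisfy $(F-G)X_{F}=0$, so that $F=G$ on $\cX_{G}=z^{\perp}$. Since $e_{l}\in z^{\perp}$, this gives $K_{il}=-\Delta_{il}=-b_{i}\neq0$, which contradicts $K\in\cL$.
\end{IEEEproof}

In the second construction, an unstable mode can be stabilized at no cost after an arbitrarily small tilt of its left eigenvector, but not before.

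\begin{lemma}\label{lem_II}
Let $D\neq0$. Suppose that a nonzero $z\in\cZ$ vanishes on $\cM(z)$, while some $y\in\cZ$ does not. Then $(\cG,D,V)$ is not solvable.
\end{lemma}

\begin{IEEEproof}
We may assume that $y_{i}=1$ for some $i\in\cM(z)$. Choose $j$ with $z_{j}\neq0$. Then $j\in N_{i}$ and $j\notin\cM(z)$. In particular, $j\neq i$ and $z$ is not a multiple of $e_{j}$. Put
\[
R_{2}=(y+e_{j})(y+e_{j})\T+I-e_{i}e_{i}\T,
\]
so that $R_{2}>0$ and $R_{2}e_{i}=y+e_{j}$. Equip $z^{\perp}$ with the inner product $\langle x,x'\rangle=x\T R_{2}x'$. We first construct $G_{0}$ such that
\begin{equation}\label{G0}
z\T G_{0}=0,\quad y\T G_{0}=e_{j}\T,\quad\cX_{G_{0}}=z^{\perp},\quad\langle x,G_{0}x\rangle<0\ \text{ for }0\neq x\in z^{\perp}.
\end{equation}

Let $q\in z^{\perp}$ represent the nonzero functional $x\mapsto x_{j}$ on $z^{\perp}$. Since $e_{i}\in z^{\perp}$, the vector $p=e_{i}-q$ represents $x\mapsto y\T x$. From $\langle q,e_{i}\rangle=0$ we see that $p,q$ are independent and $\langle p,q\rangle<0$. Consider the affine space of linear maps $B$ on $z^{\perp}$ with $Bp=q$. The maps with $\langle x,Bx\rangle<0$ for all $x\neq0$ form an open subset. It is nonempty, since $B$ may be taken to be a large negative multiple of the identity on the orthogonal complement of $p$.

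Next, let $d$ be a nonzero column of $D$. Extend $f_{1}=p$, $f_{2}=q$ to a basis $f_{1},\ldots,f_{n-1}$ of $z^{\perp}$ with $\langle f_{n-1},d\rangle\neq0$. For $n=3$ this inequality is automatic, because $\langle p,d\rangle=0$. The shift $f_{1}\mapsto f_{2}\mapsto\cdots\mapsto f_{n-1}\mapsto0$ belongs to our affine space. Each of its nonzero invariant subspaces contains $f_{n-1}$, so $d$ is a cyclic vector for its adjoint. Cyclicity of $d$ for the adjoint $B^{*}$ is the nonvanishing of a polynomial in $B$, and therefore also holds for some $B$ in the open subset above. For this $B$, define $G_{0}=B^{*}$ on $z^{\perp}$ and $G_{0}z=z_{j}e_{i}$. Then (\ref{G0}) holds.

Now put $G=G_{0}+\mu I$ and $\Delta=tI-2\mu e_{i}(y+e_{j})\T$. The matrix $P=R_{2}\Delta$ is symmetric. Choose first $t>0$ and then $\mu>0$ so small that $G$ is Hurwitz on $z^{\perp}$ and the inequality in Lemma~\ref{lem_square} holds. Take $A$ and $R_{1}>0$ from that lemma. For small $\eps>0$, define
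\[
z_{\eps}=z+\eps y,\qquad G_{\eps}=G-\frac{\eps}{z_{j}+\eps y_{j}}e_{j}e_{j}\T,\qquad F_{\eps}=G_{\eps}-\frac{2\mu}{\eps}e_{i}z_{\eps}\T.
\]
Then $F_{\eps}-A=G_{\eps}-G-tI+2\mu e_{i}(e_{j}-z/\eps)\T\in\cL$. Moreover, $z_{\eps}\T G_{\eps}=\mu z_{\eps}\T$ and $z_{\eps}\T F_{\eps}=-\mu z_{\eps}\T$. The matrix $G_{\eps}-2\mu z_{\eps}z_{\eps}\T/|z_{\eps}|^{2}$ agrees with $F_{\eps}$ on the invariant subspace $z_{\eps}^{\perp}\supseteq\cR(D)$, has the same spectrum and Gramian as $F_{\eps}$, and tends to a Hurwitz matrix as $\eps\to0$. Hence $F_{\eps}$ is Hurwitz for small $\eps$, $X_{F_{\eps}}$ is bounded, and $X_{F_{\eps}}z_{\eps}=0$. The last two terms of (\ref{square}) thus tend to zero, and $J_{*}=\tr PW$.

An optimal $K$ would satisfy $F=G$ on $\cX_{G}=z^{\perp}$, that is, $K+\Delta=rz\T$ for some $r\in\R^{n}$. If $z_{h}\neq0$, then $h\notin\cM(z)$, and row $h$ of $K+\Delta$ is supported on $N_{h}$. This forces $r_{h}=0$. Thus $z\T r=0$ and $z\T F=\mu z\T$, which contradicts semistability.
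\end{IEEEproof}

The third construction places the infimum at a prescribed point of the stability boundary. The point is that the right side of Lemma~\ref{lem_power} can be made independent of the gain.

\begin{lemma}\label{lem_III}
Suppose that every vector of $\cZ$ vanishes at every monitor. Let $G$ leave $\cR(D)$ invariant, let $x\T Gx<0$ for all nonzero $x\in\cR(D)$, and let $G\T$ be nilpotent on $\cZ$. Then there are a diagonal matrix $\Delta$ and weights $R_{1},R_{2}>0$ such that, for $A=G+\Delta$, we have $J_{*}=J_{0}(-\Delta)$, and every optimal gain satisfies $F\T=G\T$ on $\cZ$. If there are no monitors, then every optimal gain satisfies $F=G$.
\end{lemma}

\begin{IEEEproof}
For each $j$ there is $\lambda_{j}\in\R^{m}$ such that $D\lambda_{j}$ and $e_{j}$ agree on $N_{j}$. Indeed, $e_{j}\in\cR(D)$ if $j$ is a monitor, and Remark~\ref{rmk_rank} applies otherwise. With $\Lambda=[\lambda_{1},\ldots,\lambda_{n}]$ we have
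\begin{equation}\label{traceid}
\tr D\Lambda L=\sum_{j=1}^{n}e_{j}\T LD\lambda_{j}=\tr L,\qquad L\in\cL.
\end{equation}
The Gramian $X_{G}$ exists and has range $\cR(D)$. Put $C_{0}=D\T X_{G}^{+}$ and $\tau=\tr C_{0}D$. By $ii$) of Lemma~\ref{lem_lyap} and nilpotency, $\|C_{0}\|_{X_{G}}^{2}=\tau=-2\tr G$.

Choose $\Delta={\rm diag}(\delta_{1},\ldots,\delta_{n})$ with distinct entries such that $\Delta^{2}+G\T\Delta+\Delta G$ is negative definite on $\cR(D)$. A small perturbation of $tI$ with small $t>0$ will do. Let $E=\Lambda\T C_{0}$, and let $\Omega$ be the symmetric matrix with zero diagonal and $\Omega_{jk}=(E_{jk}-E_{kj})/(\delta_{k}-\delta_{j})$ for $j\neq k$. With $Z$ the orthogonal projector onto $\cZ$, define
\[
R_{2}=\rho I+\Omega,\qquad P=R_{2}\Delta-E,\qquad R_{1}=C_{0}\T C_{0}+\sigma Z-\Delta R_{2}\Delta-G\T P-PG.
\]
The choice of $\Omega$ makes $P$ symmetric. The coefficient of $\rho$ in $R_{1}$ is $-(\Delta^{2}+G\T\Delta+\Delta G)$. Hence, taking first $\rho$ and then $\sigma$ large, we obtain $R_{3}=R_{2}-\Lambda\T\Lambda>0$ and $R_{1}>0$.

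For $K\in\cL$, put $L=F-G=K+\Delta\in\cL$ and $C=\Lambda L-C_{0}$. Expansion gives $\tilde{R}+F\T P+PF=C\T C+L\T R_{3}L+\sigma Z$. Thus, whenever $X_{F}$ exists,
\[
J_{0}(K)=\tr PW+\|C\|_{X_{F}}^{2}+\|R_{3}^{1/2}L\|_{X_{F}}^{2}+\sigma\tr ZX_{F}.
\]
In particular, $J_{0}(-\Delta)=\tr PW+\tau$. By (\ref{traceid}), $2\tr(F-DC)=2\tr G+2\tau=\tau$. Lemma~\ref{lem_power} now shows that every $K\in\cS$ of finite cost satisfies
\[
J_{0}(K)\geq J_{0}(-\Delta)+\|R_{3}^{1/2}L\|_{X_{F}}^{2}.
\]
Together with Lemma~\ref{lem_shift}, this gives $J_{*}=J_{0}(-\Delta)$. If $K$ is optimal, then $LX_{F}=0$, and hence $LD=0$. So each row of $L$ belongs to $\cZ$, and only monitors can have nonzero rows. It follows that $z\T L=0$ for all $z\in\cZ$, and that $L=0$ if there are no monitors.
\end{IEEEproof}

In the last construction, the quantity $z\T x$ is kept small and then amplified by the monitors, so that it acts as the state of a dynamic controller. We arrange for the infimum to occur at amplitude zero by an augmented Lagrangian argument in the manner of \cite{Hestenes}.

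\begin{lemma}\label{lem_IV}
Suppose that $\cZ$ is spanned by a nonzero vector $z$, that $\cM(z)\neq\varnothing$, and that $z$ vanishes on $\cM(z)$. Then $(\cG,D,V)$ is not solvable.
\end{lemma}

\begin{IEEEproof}
Let $|z|=1$ and $\Pi=I-zz\T$. Write $\cL=\cL_{1}\oplus\cL_{2}$, where the matrices in $\cL_{1}$ are zero outside the rows indexed by $\cM(z)$, and those in $\cL_{2}$ are zero in these rows. Let $\mathcal{Y}=\{\Pi L\T z:L\in\cL_{2}\}$.

\textit{Step 1: A limiting problem.} Choose $i\in\cM(z)$ and $j$ with $z_{j}\neq0$. Since $j\notin\cM(z)$, the unit vector $c_{0}=\Pi e_{j}/|\Pi e_{j}|$ is well defined and lies in $\mathcal{Y}$. The vectors $z,c_{0},e_{i}$ are orthonormal. Put $G_{0}=-\Pi+c_{0}e_{i}\T$. Then $G_{0}z=G_{0}\T z=0$, and $x\T G_{0}x\leq-|x|^{2}/2$ on $z^{\perp}$. The map $c(v)=-G_{0}\T v$ is an isomorphism from $\mathcal{E}=\{v\in z^{\perp}:G_{0}\T v\in\mathcal{Y}\}$ onto $\mathcal{Y}$, and $c_{0}+e_{i}\in\mathcal{E}$.

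The form $v\T Wv$ is positive definite on $\mathcal{E}$. Relative to it, the nonzero rank-one form $v_{i}^{2}$ on $\mathcal{E}$ has a simple positive largest eigenvalue. The same is then true of $v\T\Theta v$ for some diagonal matrix $\Theta$ near $e_{i}e_{i}\T$ whose diagonal entries are positive on $\cM(z)$ and zero elsewhere. Let $v_{*}$ be a corresponding eigenvector with $v_{*}\T Wv_{*}=1$. For some $a>0$,
\begin{equation}\label{gap}
v_{*}\T\Theta v_{*}-v\T\Theta v\geq a|v-v_{*}|^{2}\quad\text{on }\ \Sigma=\{v\in\mathcal{E}:v\T Wv=1,\ v\T Wv_{*}\geq0\}.
\end{equation}
Put $\gamma(v)=2\mu/(v\T\Theta v)$ and
\[
G=G_{0}+\mu I,\quad P=t\Pi-\gamma(v_{*})v_{*}v_{*}\T,\quad Q=zz\T-G\T P-PG-P\Theta P,\quad A_{0}=G+\Theta P.
\]
Choose first $t>0$ and then $\mu>0$ so small that $Q>0$ and $G$ is Hurwitz on $z^{\perp}$. Note that $Pz=\Theta z=0$ and $A_{0}z=A_{0}\T z=\mu z$.

For $\theta=(v,U)\in\Sigma\times\cL_{1}$, define $F_{\theta}=A_{0}+zc(v)\T+U$. We claim that, if $X\geq0$ solves (\ref{LE}) for $F_{\theta}$, then $v\T\Theta v>0$ and
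\begin{equation}\label{reduced}
\tr X(\Pi Q\Pi+U\T\Theta^{+}U)=\tr PW+\gamma(v)+\tr X(U-U_{v})\T\Theta^{+}(U-U_{v}),
\end{equation}
where $U_{v}=-\Theta(P+\gamma(v)v\omega\T)$ and $\omega=z+v$. To see this, put $\tilde{U}=U+\Theta P$, so that $F_{\theta}=G+zc(v)\T+\tilde{U}$. By $iv$) of Lemma~\ref{lem_lyap}, the left side of (\ref{reduced}) equals $\tr PW+\tr X\tilde{U}\T\Theta^{+}\tilde{U}$. Since $\omega\T(G+zc(v)\T)=\mu\omega\T$, equation (\ref{LE}) gives
\[
2\mu\,\omega\T X\omega+2v\T\tilde{U}X\omega+1=0.
\]
Thus $v\T\tilde{U}\neq0$, and so $\Theta v\neq0$. Expanding the last term of (\ref{reduced}) with $U-U_{v}=\tilde{U}+\gamma(v)\Theta v\omega\T$ and using this identity proves the claim.

The matrix $U_{*}=U_{v_{*}}=-t\Theta-\gamma(v_{*})\Theta v_{*}z\T$ lies in $\cL_{1}$. Let $\theta_{*}=(v_{*},U_{*})$ and $f_{*}=\tr PW+\gamma(v_{*})$. The matrix $F_{\theta_{*}}$ is obtained from $G+zc(v_{*})\T$ by subtracting $\gamma(v_{*})\Theta v_{*}(z+v_{*})\T$. This moves the eigenvalue $\mu$ to $-\mu$ and keeps the eigenvalues of $G|_{z^{\perp}}$. Hence $F_{\theta_{*}}$ is Hurwitz. It does not leave $\cR(D)=z^{\perp}$ invariant, because $c(v_{*})\neq0$. So its Gramian $X_{*}$ is positive definite.

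\textit{Step 2: Choice of the data.} Let $\cL_{0}=\{L\in\cL_{2}:\Pi L\T z=0\}$, and fix a linear map $\Gamma:\mathcal{E}\to\cL_{2}$ with $\Pi\Gamma(v)\T z=c(v)$. For $\pi=(L_{0},\eps)\in\cL_{0}\times\R$, put
\[
L=L_{0}+\eps\Gamma(v),\qquad T=\Pi+\eps zz\T,\qquad\hat{F}=F_{\theta}+\Pi LT+(z\T Lz)zz\T.
\]
If $\eps\neq0$, then right multiplication by $T$ maps $\cL_{1}$ onto itself, and
\begin{equation}\label{chart}
F=T\hat{F}T^{-1}=A_{0}+UT^{-1}+L\in A_{0}+\cL.
\end{equation}
Every matrix $A_{0}+U'+L$ with $U'\in\cL_{1}$ and $L\in\cL_{2}\setminus\cL_{0}$ has this form. Write $\hat{X}=X_{\hat{F}}$ and $X=T\hat{X}T$. Since $TD=D$, we have $X=X_{F}$ when $\eps\neq0$. Near $(\theta_{*},0)$ the matrix $\hat{F}$ is Hurwitz. Therefore, for any $M\in\cL_{2}$, the function
\[
f(\theta,\pi)=\tr XQ+\tr\hat{X}U\T\Theta^{+}U-2\tr LXM\T
\]
is smooth there, including at $\eps=0$.

The derivative of $\tr LXM\T$ with respect to $\pi$ at $(\theta_{*},0)$ is the functional
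\[
(L_{0},\eps)\mapsto\tr(L_{0}+\eps\Gamma(v_{*}))\Pi X_{*}\Pi M\T.
\]
The map $(L_{0},\eps)\mapsto L_{0}+\eps\Gamma(v_{*})$ is injective. Also, $\tr L\Pi X_{*}\Pi M\T$ is an inner product on $\cL_{2}$, since no row of a matrix in $\cL_{2}$ is a nonzero multiple of $z\T$. Hence we can fix $M$ so that $\partial_{\pi}f(\theta_{*},0)=0$. For large $\rho$, define
\[
A=A_{0}+M/\rho,\qquad R_{1}=Q-M\T M/\rho>0,\qquad R_{2}=\Theta^{+}+\rho(I-\Theta\Theta^{+})>0.
\]
The gain that produces (\ref{chart}) is $K=UT^{-1}+L-M/\rho$, and
\begin{equation}\label{augmented}
J_{0}(K)=f(\theta,\pi)+\rho\|L\|_{X}^{2}.
\end{equation}
Taking $\theta=\theta_{*}$, $L_{0}=0$, and $\eps\to0$ shows that $J_{*}\leq f_{*}$ for every such $\rho$.

The following estimates hold on a neighborhood of $(\theta_{*},0)$, and neither the neighborhood nor the positive constants $a_{k}$ depend on $\rho$. By (\ref{gap}), (\ref{reduced}), $X_{*}>0$, and the smoothness of $v\mapsto U_{v}$, we have $f(\theta,0)\geq f_{*}+a_{1}|\theta-\theta_{*}|^{2}$. By the choice of $M$,
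\[
f(\theta,\pi)\geq f(\theta,0)-a_{2}|\pi|\,(|\theta-\theta_{*}|+|\pi|)\geq f_{*}-a_{3}|\pi|^{2}.
\]
The injectivity and definiteness noted above give $\|L\|_{X}^{2}\geq a_{4}|\pi|^{2}$. Thus, for $\rho>a_{3}/a_{4}$, every gain represented in this neighborhood with $\eps\neq0$ has $J_{0}(K)>f_{*}$ by (\ref{augmented}), and is not optimal.

\textit{Step 3: Exclusion of all other gains.} Suppose that optimal gains exist along a sequence $\rho\to\infty$. Write their closed loops as $F=A_{0}+U'+L$ with $U'\in\cL_{1}$ and $L\in\cL_{2}$, and let $X=X_{F}$. Since $J_{0}(K)\leq f_{*}$ and $R_{1}\to Q>0$, the quantities $X$ and $\|U'\|_{X}$ are bounded, and $\|L\|_{X}\to0$. Lemma~\ref{lem_row} gives $L\to0$. Put $\mu'=\mu+z\T Lz$. For large $\rho$ we have $L\notin\cL_{0}$, since otherwise $z\T F=\mu'z\T$ with $\mu'>0$. So $F$ has the form (\ref{chart}) with $\eps\neq0$ and $\pi\to0$.

The quantities $\Pi\hat{X}\Pi=\Pi X\Pi$ and $\|U\|_{\hat{X}}=\|U'\|_{X}$ are bounded. Write $c=c(v)$. Since $z\T\hat{F}=c\T+\mu'z\T$, equation (\ref{LE}) for $\hat{F}$ gives
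\begin{equation}\label{zrow}
\mu'z\T\hat{X}z=-c\T\hat{X}z,\qquad\hat{X}(c+\mu'z)=-\hat{F}\hat{X}z.
\end{equation}
By the first identity, $z\T\hat{X}z\leq c\T\hat{X}c/\mu'^{2}$. Hence $\hat{X}$ and $\|\hat{F}\|_{\hat{X}}$ are bounded. Pass to a subsequence with $\hat{X}\to\bar{X}$ and $v\to\bar{v}\in\Sigma$. By $iii$) of Lemma~\ref{lem_lyap}, $\mathcal{N}(\bar{X})\subseteq\cZ$. If $\bar{X}z=0$, then the second identity in (\ref{zrow}) and $|\hat{F}\hat{X}z|\leq\|\hat{F}\|_{\hat{X}}|\hat{X}^{1/2}z|$ give $\bar{X}c(\bar{v})=0$. This is impossible, because $0\neq c(\bar{v})\in z^{\perp}$. Thus $\bar{X}>0$.

It follows that $U$ is bounded, and we may assume that $\theta\to\bar{\theta}=(\bar{v},\bar{U})$. In the limit, $\bar{X}$ solves (\ref{LE}) for $F_{\bar{\theta}}$, and $\tr\bar{X}(\Pi Q\Pi+\bar{U}\T\Theta^{+}\bar{U})\leq f_{*}$. By (\ref{gap}) and (\ref{reduced}), $\bar{\theta}=\theta_{*}$. The optimal gains therefore enter the neighborhood of Step 2, which is a contradiction. Hence no optimal gain exists for large $\rho$.
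\end{IEEEproof}

\subsection{Necessary and Sufficient Conditions}

Combining the four constructions with Theorem~\ref{thm_exist}, we obtain the main result.

\begin{theorem}\label{thm_main}
Let $\cG$ be a digraph with $i\in N_{i}$ for all $i$, let $D\neq0$, and let $V\geq0$.
\begin{itemize}
\item[$i$)] An optimal semistabilizing gain exists for every $A\in\R^{n\times n}$ and all $R_{1},R_{2}>0$ if and only if (C1) or (C2) holds.
\item[$ii$)] The cost attains its minimum over the stabilizing gains for every $A\in\R^{n\times n}$ and all $R_{1},R_{2}>0$ if and only if (C1) holds.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Sufficiency in both parts is Theorem~\ref{thm_exist}. Suppose that $(\cG,D,V)$ is solvable and that (C1) fails. We prove (C2).

Call a nonzero $z\in\cZ$ \textit{exceptional} if it is monitored by a non-hub or vanishes at all hubs. Such a vector vanishes on $\cM(z)$. Indeed, if a non-hub monitors it, this is Lemma~\ref{lem_I}, and otherwise $\cM(z)$ is the set of hubs. By Lemma~\ref{lem_II}, every vector of $\cZ$ then vanishes on $\cM(z)$. An exceptional vector exists because (C1) fails, so every vector of $\cZ$ vanishes at all hubs. Hence every nonzero vector of $\cZ$ is exceptional, and consequently every vector of $\cZ$ vanishes at every monitor.

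We may now use Lemma~\ref{lem_III}. Let $\Pi$ be the orthogonal projector onto $\cR(D)$. If $\cZ$ contains orthonormal vectors $z,y$, take $G=-\Pi+zy\T$. An optimal gain would satisfy $F\T z=y$ and $F\T y=0$, contrary to semistability. Thus $\cZ$ is spanned by a single vector $z$. Next take $G=-\Pi$. An optimal gain satisfies $z\T F=0$, and so $z\T V=z\T F_{\infty}V=0$ by Lemma~\ref{lem_shift}. Thus $\cR(V)\subseteq\cR(D)$. Finally, Lemma~\ref{lem_IV} shows that there are no monitors. This proves $i$).

For $ii$), Lemma~\ref{lem_shift} shows that a minimizer over the stabilizing gains is optimal for every initial covariance. So $(\cG,D,I)$ is solvable. Since (C2) fails for $V=I$, part $i$) gives (C1).
\end{IEEEproof}

\subsection{Plants Having the Network Topology}

We now return to the setting of \cite{HL}, where $A\in\cL$. The first result covers the noisy consensus example. Its hypothesis on $D$ holds whenever $\pm D$ is a Laplacian of $\cG$ with positive edge weights.

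\begin{corollary}\label{cor_consensus}
Let $\cG$ be strongly connected with $n\geq2$, and let $\cZ$ be spanned by a vector $z$ with no zero entry. Then an optimal gain exists for all $A\in\cL$ and $R_{1},R_{2}>0$ if and only if $\cG$ has a hub or $Vz=0$. If $\cG$ has no hub and $Vz=0$, then for some such data the optimal gain is unique and is not stabilizing.
\end{corollary}

\begin{IEEEproof}
The monitors are exactly the hubs. Thus (C1) holds if there is a hub, and (C2) holds if there is none and $Vz=0$.

Suppose that there is no hub. By summing directed cycles that cover all edges, we obtain a Laplacian $B\in\cL$ with positive edge weights $w_{ij}$ and zero row and column sums. Put $G=-{\rm diag}(z)^{-1}B\,{\rm diag}(z)^{-1}\in\cL$. Then $Gz=G\T z=0$, and
\[
x\T Gx=-\frac{1}{2}\sum_{i,j}w_{ij}\Big(\frac{x_{i}}{z_{i}}-\frac{x_{j}}{z_{j}}\Big)^{2}<0,\qquad0\neq x\in z^{\perp}.
\]
Lemma~\ref{lem_III} gives data with $A=G+\Delta\in\cL$ for which $J_{*}=J_{0}(-\Delta)$ and no gain other than $-\Delta$ can be optimal. The matrix $G$ is semistable with $G_{\infty}=zz\T/|z|^{2}$. By Lemma~\ref{lem_shift}, $-\Delta$ is optimal if and only if $Vz=0$.
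\end{IEEEproof}

Thus allowing semistable closed loops can supply an optimal controller where the classical structured $\mathcal{H}_{2}$ problem has none. The last result identifies the undirected topologies on which no hypothesis on the noise is needed.

\begin{corollary}\label{cor_graph}
Let $\cG$ be undirected and let $V\geq0$. Then an optimal gain exists for all $A,D\in\cL$ and $R_{1},R_{2}>0$ if and only if every connected component of $\cG$ is complete.
\end{corollary}

\begin{IEEEproof}
If all components are complete, then $F$, $K$, and $X_{F}$ are block diagonal. Hence $J_{0}$ is a sum of independent costs, whose weights are the diagonal blocks of $R_{1}$ and $R_{2}$. Each block satisfies (C1), and the optimal stabilizing gains of the blocks form an optimal gain by Lemma~\ref{lem_shift}.

Otherwise there are distinct nodes $i,j,l$ with $j\in N_{i}$, $l\in N_{j}$, and $l\notin N_{i}$. In the proof of Lemma~\ref{lem_I}, take $D=I-e_{j}e_{j}\T$, $z=e_{j}$, $b=e_{i}+e_{j}$, and $G_{0}=-e_{i}e_{l}\T$. The resulting plant is $A=(1-\gamma)I+(e_{j}+e_{l})e_{l}\T\in\cL$, and no optimal gain exists.
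\end{IEEEproof}

\section{Conclusion}

For fully actuated networks with nonzero noise, we have shown that two rank conditions decide whether an optimal semistabilizer exists for every plant matrix and all positive-definite weights. When one of them holds, the design is given by the optimization problem (\ref{program}). When both fail, there are data for which the infimum requires unbounded gains, a closed loop that is not semistable, or a conserved quantity whose initial variance adds to the cost. For plants restricted to the pattern of the graph, the conditions remain sufficient, but we have proved exact criteria only in the cases of Corollaries~\ref{cor_consensus} and~\ref{cor_graph}. A general criterion for that class, and the extension to semidefinite weights, are left open.

\begin{thebibliography}{99}

\bibitem{HL}
Q.~Hui and Z.~Liu, ``Semistability-based robust and optimal control design for network systems,'' Texas Tech Univ., Tech. Rep. CSEL-07-14, arXiv:1407.6690, 2014.

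\bibitem{Toivonen}
H.~T. Toivonen, ``A globally convergent algorithm for the optimal constant output feedback problem,'' \emph{Int. J. Control}, vol.~41, pp. 1589--1599, 1985.

\bibitem{MT}
P.~M. M\"akil\"a and H.~T. Toivonen, ``Computational methods for parametric LQ problems---A survey,'' \emph{IEEE Trans. Autom. Control}, vol.~32, pp. 658--671, 1987.

\bibitem{FP}
I.~Fatkhullin and B.~Polyak, ``Optimizing static linear feedback: Gradient method,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021. Statement numbers refer to arXiv:2004.09875.

\bibitem{SSC}
A.~Saberi, P.~Sannuti, and B.~M. Chen, \emph{$H_{2}$ Optimal Control}. London: Prentice Hall, 1995.

\bibitem{SK}
A.~Sharifi Kolarijani, P.~Mohajerin Esfahani, T.~Keviczky, and M.~A. Sharifi Kolarijani, ``Benign geometry and distributional robustness of $\mathcal{H}_{2}$ synthesis,'' arXiv:2609.24421, 2026.

\bibitem{KLiu}
K.~Liu, ``Boundary collisions and weak excitation in LQR policy-gradient flows,'' arXiv:2610.00297, 2026.

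\bibitem{CS}
X.~Cheng and J.~M.~A. Scherpen, ``Gramian-based model reduction of directed networks,'' arXiv:1901.01285, 2019.

\bibitem{HJ}
S.~Hassan-Moghaddam and M.~R. Jovanovi\'c, ``Topology design for stochastically-forced consensus networks,'' arXiv:1506.03437, 2015.

\bibitem{Kalman}
R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol.~86, pp. 51--60, 1964.

\bibitem{BMF}
J.~H. Braslavsky, R.~H. Middleton, and J.~S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp. 1391--1403, 2007.

\bibitem{Bismut}
J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' \emph{IEEE Trans. Autom. Control}, vol.~18, pp. 518--522, 1973.

\bibitem{SA}
N.~R. Sandell and M.~Athans, ``Solution of some nonclassical LQG stochastic decision problems,'' \emph{IEEE Trans. Autom. Control}, vol.~19, pp. 108--116, 1974.

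\bibitem{Hestenes}
M.~R. Hestenes, ``Multiplier and gradient methods,'' \emph{J. Optim. Theory Appl.}, vol.~4, pp. 303--320, 1969.

\end{thebibliography}

\end{document}
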